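# Sampling Circuits in Cayley Graphs of Hyperbolic Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit in a Cayley graph is a word in the generators that equals the identity. A natural way to sample circuits of length $2n$ is to rewrite subwords of bounded length at random, preserving their values. Martin and Randall analysed Markov chains for circuits in $\mathbb Z^d$ and in regular trees, and asked about other Cayley graphs. We prove that the local chain is rapidly mixing on every Cayley graph of every hyperbolic group. The exponent in our bound is universal: the spectral gap is at least $cn^{-12}$, whatever the group and its generators. The same bound holds for a reptation chain, which never rewrites a geodesic subword. For that chain hyperbolicity is also necessary. The proof runs Dehn's algorithm in an order defined in terms of its own congestion.

## 1. Introduction

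Let $\Gamma$ be a group with a finite generating set $S=S^{-1}$ and identity $o$. A *circuit* is a walk in the Cayley graph from $o$ to itself, or equivalently a word over $S$ with value $o$. We wish to sample uniformly from the set $\Omega_n$ of circuits of length $2n$.

Recursive methods work when balls grow polynomially. They also work for virtually free groups, whose circuits form a deterministic context-free language [14]. Neither method applies to the fundamental group of a surface of genus two, and there a random word is exponentially unlikely to be a circuit.

Martin and Randall [11] gave rapidly mixing Markov chains for circuits in $\mathbb Z^d$ and in regular trees, and posed the problem of finding such chains for other Cayley graphs. We solve this problem for all Gromov hyperbolic groups. This class contains the fundamental groups of closed negatively curved manifolds, the finitely presented $C'(1/6)$ groups and, in the standard statistical sense, almost all finitely presented groups.

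### 1.1. The models

Fix an integer $L\le 2n$. A *window* of a circuit is a block of $L$ consecutive letters.

**One step of the local chain $\mathcal M_L$.**

1. Choose one of the $2n-L+1$ windows uniformly.
2. Replace its contents by a uniformly random word of length $L$ with the same value in $\Gamma$.

A window is *slack* if its value can also be written with $L-2$ letters. The *reptation chain* $\mathcal R_L$ performs step 2 only when the chosen window is slack. As in de Gennes' picture of a polymer among obstacles [6], it moves only where there is stored length. For either chain, a step needs only a fixed finite table.

Our main result, Theorem 5.2, says that if $\Gamma$ is hyperbolic and $L\ge L_0(\Gamma,S)$, then both chains satisfy

$$\mathrm{Gap}\ge c\,n^{-12},\qquad \tau(\varepsilon)=O\big(n^{12}(n+\log\varepsilon^{-1})\big).$$

Here $\tau(\varepsilon)$ is the total variation mixing time from the worst initial circuit. Only the constant factors depend on $\Gamma$, $S$ and $L$.

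If $\Gamma$ is not hyperbolic, then for every $L$ the chain $\mathcal R_L$ is reducible for infinitely many $n$ (Theorem 6.1). Even $\mathcal M_L$ can be reducible for every $L$, already in a virtually abelian group.

### 1.2. Outline of the argument

Dehn's algorithm erases any circuit in a hyperbolic group by local shortenings. We join $w$ to $w'$ by erasing $w$ while running the erasure of $w'$ backwards. This succeeds if no partly erased word receives more than a polynomial multiple of its fair share of circuits. We cannot afford to lose a constant factor at each shortening, so their order matters.

The distance from $o$ along a circuit traces out a staircase walk, whose first-return decomposition is a binary tree of *arches*. We erase an arch by treating its two children in turn. To recover a circuit from a partly erased word, one must guess which siblings along the active branch have been erased, and what they were. If the taller child always goes first, one expects this to cost a polynomial whose degree depends on the group.

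Instead we give priority to the child for which the guessing is more expensive. This prescription is circular, but Section 4 shows that it can be met. The guesses attached to an expensive arch encode many other arches, so expensive arches must be rare. On the other hand, the cost of an arch grows only through guesses that are still more expensive, so their rarity slows its growth. The two effects give a bound of $n^{2+o(1)}$ in every hyperbolic group.

### 1.3. Related work

For regular trees, Martin and Randall sample weighted staircase walks and label them afterwards. Caha and Nagaj [4] proved an inverse polynomial gap for local moves on the circuits themselves, in their pair-flip model. Movassagh and Shor [13] treated the related coloured Motzkin chain. These proofs use the exact combinatorics of trees.

Elder, Rechnitzer and Janse van Rensburg [7] introduced a variable-length chain on the reduced trivial words of any finitely presented group, and proved convergence without a rate. Balasubramanian, Gopalakrishnan, Khudorozhkov and Lake [1] studied fixed-length rewriting dynamics and obtained *lower* bounds on mixing times from the Dehn function. We know of no earlier polynomial upper bound for a hyperbolic group that is not virtually free.

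Several ingredients are borrowed. Shrinking one object while growing another is the method of Bravyi, Caha, Movassagh, Nagaj and Shor [2] for Dyck paths; see also Caraceni and Stauffer [5]. Treating the harder subtree first is familiar from register allocation [15], and our order is built in the manner of Knuth's extension of Dijkstra's algorithm [10]. The essential analytic input is Gouëzel's work on random walks at the spectral radius [8].

## 2. Mixing machinery and geometric tools

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $\Gamma$, $S$ and any parameters that have been fixed, but never on $n$.

### 2.1. Canonical paths

**Theorem 2.1 ([16]).** *Let $P$ be a symmetric transition matrix on a finite set $\Omega$, with nonnegative eigenvalues.*

(a) *The mixing time satisfies $\tau(\varepsilon)\le\lceil \mathrm{Gap}(P)^{-1}\log(|\Omega|/\varepsilon)\rceil$.*

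(b) *Suppose each ordered pair of states is joined by a path of at most $\ell$ transitions, each of probability at least $p$. If no transition is used by more than $b$ pairs, then $\mathrm{Gap}(P)\ge p|\Omega|/(\ell b)$.*

The theorem applies to both chains, because updating a fixed window is an orthogonal projection. Comparing off-diagonal entries gives $\mathrm{Gap}(\mathcal M_L)\ge\mathrm{Gap}(\mathcal R_L)$.

### 2.2. Dehn moves

We may assume that the Cayley graph is bipartite. Indeed, replace $\Gamma$ by the subgroup of $\Gamma\times\mathbb Z/2$ generated by $S\times\{1\}$. This subgroup maps onto $\Gamma$ with finite kernel, so it is hyperbolic exactly when $\Gamma$ is. Neither $\Omega_n$ nor the chains change. In the bipartite graph, a window is slack exactly when it is not geodesic.

Until Section 6, assume that $\Gamma$ is hyperbolic. Choose an integer $\delta\ge1$ such that geodesic triangles are $\delta$-slim, and put $k=13\delta$. Write $|v|$ for the length of a walk $v$, and call the distance between its endpoints its *span*.

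A walk is *taut* if all its subwalks of length at most $k$ are geodesic. By the local-to-global theorem for geodesics [3, Theorem III.H.1.13], a taut walk $v$ of span $D$ satisfies

$$|v|\le 2D+4\delta. \tag{2.1}$$

In particular, a taut closed walk has length at most $k$, so it is geodesic and has length zero.

A *Dehn move* replaces a non-geodesic subwalk of length at most $k$ by a geodesic with the same endpoints. It decreases the length by an even number between $2$ and $k$. To *tighten* a walk is to apply Dehn moves, by some fixed deterministic rule, until it is taut.

### 2.3. Weights at the spectral radius

Let $A$ be the adjacency operator on $\ell^2(\Gamma)$, and let $\beta=1/\|A\|\le1$. Give a walk $v$ the weight $\mathrm{wt}(v)=\beta^{|v|}$. Since $A^{2n}(o,o)\le\|A\|^{2n}$,

$$|\Omega_n|\le\beta^{-2n}\qquad(n\ge0). \tag{2.2}$$

Let $G(x,y)$ be the total weight of the walks from $x$ to $y$.

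**Theorem 2.2 ([8], Theorem 1.1 and Lemmas 2.5 and 2.6).** *Suppose that $\Gamma$ is non-elementary hyperbolic.*

(a) *For $n\ge1$, we have $|\Omega_n|\ge c\,n^{-3/2}\beta^{-2n}$.*

(b) *For $m\ge0$, we have $\sum_{d(o,u)=m}G(o,u)^2\le C$.*

(c) *There is an $\varepsilon_0>0$ such that the following holds for all sufficiently large $m$. Let $p$ lie on a geodesic from $x$ to $y$, at distance at least $m$ from both. Then the walks from $x$ to $y$ that avoid the ball of radius $m$ about $p$ have total weight at most $2^{-\exp(\varepsilon_0m)}$.*

If $\Gamma$ is elementary, that is, finite or virtually $\mathbb Z$, then $\beta=1/|S|$ and weights are probabilities for simple random walk. The Cayley graph is bounded or quasi-isometric to a line. Hence spheres have bounded size, and every walk passes within a bounded distance of each point of a geodesic joining its endpoints. Part (a) still holds: by Cauchy–Schwarz, the return probability at time $2n$ is at least the reciprocal of the size of the ball of radius $n$.

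## 3. Arches

The *level* of a vertex is its distance from $o$. Every step ascends or descends by one level. An *arch* is a walk whose endpoints have the same level $j\ge1$ and which never goes below level $j$. An arch of length zero is *trivial*. An arch starting at $x$ is *$m$-confined* if all its vertices are at distance less than $m$ from $x$.

### 3.1. Weight estimates

**Lemma 3.1.** *Let $x,y$ have the same level $j\ge1$, let $D=d(x,y)$, and let $m\ge1$ be an integer. Consider the arches from $x$ to $y$.*

(a) *For every $K\ge1$, their total weight is at most $C_KK^{-D}$.*

(b) *Those that are not $m$-confined have total weight at most $C^{D+1}/m$.*

(c) *The pairs consisting of an arch and a marked time at which it is at distance less than $m$ from $x$ have total weight at most $C^{D+1}m$.*

**Proof.** Let $p$ be the midpoint of a geodesic from $x$ to $y$. It is a vertex, since $D$ is even. By slimness of the triangle $o,x,y$, its level is at most $j-D/2+2\delta$. Thus every arch from $x$ to $y$ stays at distance at least $D/2-2\delta$ from $p$.

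Suppose first that $\Gamma$ is non-elementary. For large $D$, Theorem 2.2(c) gives (a). For any $D$, appending a fixed geodesic from $y$ to $x$ and translating maps our arches injectively to circuits, and multiplies weights by $\beta^D$. Since $G(o,o)<\infty$, this gives (a) for bounded $D$. It also gives (c), because circuits with a marked visit to $u$ have total weight $G(o,u)^2$.

For (b), let $B=\{u:d(o,u)<m\}$. It suffices to show that the circuits leaving $B$ have total weight at most $C/m$. Put $H=I-\beta A$. Its principal submatrix $H_B$ is positive definite, and $H_B^{-1}(o,o)$ is the weight of the circuits staying in $B$. Every function $f$ supported in $B$ satisfies

$$H_B^{-1}(o,o)\ge 2f(o)-\langle f,Hf\rangle.$$

Take $f=\varphi g$, where $g=G(o,\cdot)$ and $\varphi(u)=\max\{0,1-d(o,u)/m\}$. Since $Hg$ is the indicator of $o$, Theorem 2.2(b) gives

$$\langle f,Hf\rangle=g(o)+\beta\sum_{\text{edges }uu'}g(u)g(u')\big(\varphi(u)-\varphi(u')\big)^2\le g(o)+\frac Cm.$$

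Hence $H_B^{-1}(o,o)\ge G(o,o)-C/m$, as required.

Now suppose that $\Gamma$ is elementary. By the first paragraph, arches exist only for bounded $D$. Let $g_j$ be the Green function of simple random walk killed below level $j$; it is symmetric. At each visit to $x$ or $y$, the walk is killed at the next step with probability at least $1/|S|$. Thus $g_j(u,x)$ and $g_j(u,y)$ are at most $|S|$ for every $u$. This proves (a), and also (c), since balls grow at most linearly.

Finally, spheres have bounded size, so the Nash-Williams inequality bounds the probability of reaching distance $m$ from $x$ before returning to $x$ by $C/m$. The weight in (b) is therefore at most $g_j(x,x)\,(C/m)\max_u g_j(u,y)$. □

### 3.2. Decomposition of an arch

Splitting at the first return to its initial level, a nontrivial arch can be written uniquely as

$$T=(\text{ascending step})\;T'\;(\text{descending step})\;T''.$$

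The arches $T'$ and $T''$ are its *first* and *second child*. They have different levels. Iterating gives a binary tree of segments of $T$, called its *nodes*.

Define $\mathrm{red}(T)=T$ when $T$ is trivial. Otherwise, replace $T'$ and $T''$ by $\mathrm{red}(T')$ and $\mathrm{red}(T'')$, and let $\mathrm{red}(T)$ be the result of tightening this walk. Thus $\mathrm{red}(T)$ is taut and has the same endpoints as $T$. It need not be an arch.

A *branch* is a sequence of nodes $T_0,\dots,T_r=T$, each a child of the next. Note that $|T_i|\ge2i$. For $i<r$, let $W_i$ be the sibling of $T_i$. The *foot* $f_i$ is the endpoint of $W_i$ that is one step away from $T_i$, regarded as a position along the walk. *Outward* means along the walk and away from $T_0$. This is forwards in time on one side of $T_0$ and backwards on the other.

A first child is preceded by an ascending step. By induction from the root, every node either ends $T$ or is followed by a descending step. This gives two facts that we shall use repeatedly.

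**(F1)** For $i<r$, the step preceding $T_i$ ascends if $T_i$ is a first child and descends otherwise. It therefore determines the position of $f_i$.

**(F2)** Going outward from $f_i$, we traverse $W_i$ and then either descend or reach the end of $T$. So $W_i$ is the longest arch extending outward from $f_i$. Feet of larger index on the same side are reached only after that descending step.

## 4. A new ordering of arches

Fix $n$. Let $\mathcal A$ be the set of arches $T$, of any level $j$, with $|T|+2j\le2n$. This set is finite and closed under taking children. It contains every arch that appears in a circuit of $\Omega_n$.

### 4.1. The construction

Suppose for the moment that a total order $\prec$ on $\mathcal A$ is given. The *major child* of an arch is the child that comes later in the order. The *main branch* of $T$ is obtained by passing to major children until a trivial arch $T_0$ is reached. Along it, $W_i\prec T_i$ for all $i$.

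For $U\in\mathcal A$ and any walk $v$, define

$$\alpha(U,v)=\sum_{\substack{W\in\mathcal A,\ W\succ U\\ \mathrm{red}(W)=v}}\frac{\mathrm{wt}(W)}{\mathrm{wt}(v)}.$$

A *site of index $i$* of a branch consists of $\ell+1$ consecutive steps of $T$ going outward from $f_i$, where $\ell\ge0$ and the last step descends when traversed outward. Its *body* $v$ is the subwalk of $T$ made up of the first $\ell$ of these steps. Its *mass* is $\alpha(T_i,v)$. Informally, a site is a place where a sibling that outranks $T_i$ could have been erased.

Let $\lambda(T)$ be the total mass of the sites of the main branch of $T$. The *score* of $T$ is

$$\sigma(T)=\lambda(T)+\log\log(|T|+3)>0.$$

Every site counted for the major child of $T$ is also counted for $T$, with the same mass. So $\sigma(T)$ is at least the score of its major child.

**Lemma 4.1.** *There is a total order on $\mathcal A$ in which every arch comes after its children and along which the resulting score is nondecreasing.*

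**Proof.** We list the arches one at a time. Call an unlisted arch *available* if it is trivial or both of its children have been listed. If $T$ is available, its main branch is already determined. So is each set $\{W:W\succ T_i\}$ with $i<r$, because it is the complement of an initial part of the list. Hence $\sigma(T)$ is determined, however the list is completed.

At each stage, list an available arch of least score. Suppose that $U'$ is listed immediately after $U$. Either $U'$ was available when $U$ was chosen, or $U$ is the major child of $U'$. In both cases $\sigma(U')\ge\sigma(U)$. □

Fix such an order for each $n$. If $\alpha(U,v)>0$, then $v$ is taut. Therefore (2.1) and Lemma 3.1(a), with $K=4\beta^{-2}$, give $\alpha(U,v)\le C2^{-|v|}$. It follows that

$$\eta_N=\sup\big\{2^{|v|}\alpha(U,v):\ n\ge1,\ U\in\mathcal A,\ |U|\ge2N,\ v\text{ a walk}\big\}$$

is finite and nonincreasing in $N$. We obtain a third fact.

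**(F3)** The sites of index $i$ have total mass at most $2\eta_i$. The sites of index at least $N$ that contain a given step have total mass at most $4\eta_N$.

For the second assertion, recall that the feet on one side are distinct. A site whose foot is $d$ steps before the given step must have $\ell\ge d$, and $\sum_{d\ge0}\sum_{\ell\ge d}2^{-\ell}=4$.

### 4.2. Arches of high score are rare

Call a family of sites of the main branch of $T$ *disjoint* if no two of them share a step. Let $Z(T)$ be the sum, over all disjoint families, of the product of the masses. The empty family contributes $1$.

**Lemma 4.2.** *With $x,y,D,m$ as in Lemma 3.1,*

$$\sum_T\mathrm{wt}(T)Z(T)\le C^{D+1}m,$$

*where $T$ ranges over the $m$-confined arches in $\mathcal A$ from $x$ to $y$.*

**Proof.** Expand each mass using the definition of $\alpha$. A term of the resulting sum specifies $T$, a disjoint family, and one arch for each site in the family. For a site with index $i$ and body $v$, this arch $W$ satisfies $W\succ T_i$ and $\mathrm{red}(W)=v$. The family has at most one site of each index.

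Replace each body by its arch $W$, and mark the position of $T_0$. The result is an arch $Y$ from $x$ to $y$, not necessarily in $\mathcal A$, with a marked time at distance less than $m$ from $x$. Its weight equals the term in question. By Lemma 3.1(c), it suffices to recover the term from the marked arch.

Let $Y_i$ be obtained from $T$ by making only the replacements of index at least $i$. These leave $T_i$ and its adjacent steps unchanged. We start with $Y_0=Y$ and the position of $T_0$. Suppose that we know $Y_i$ and the position of $T_i$ in it. If $T_i$ is all of $Y_i$, then $i=r$ and we are finished. Otherwise (F1) locates $f_i$. Let $W^*$ be the longest arch of $Y_i$ extending outward from $f_i$. There are two cases.

* The family has a site of index $i$, with replacement $W$. The final descending step of this site is intact, by disjointness. Hence $W^*=W\succ T_i$.
* The family has no such site. By (F2), the remaining replacements affect neither $W_i$ nor the step beyond it. Hence $W^*=W_i\prec T_i$.

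Comparing $W^*$ with $T_i$ tells us which case holds. In the first case we undo the replacement by substituting $\mathrm{red}(W^*)$ for $W^*$. In either case we now know $Y_{i+1}$. In that walk we read off $W_i$ as in the second case, and this locates $T_{i+1}$. □

The constant in Lemma 4.2 is paid once, however many replacements are made. This is why the exponent in the next lemma does not depend on the group.

**Lemma 4.3.** *We have $\eta_N\to0$ as $N\to\infty$. Moreover, for every $\gamma>2$,*

$$\alpha(U,v)\le C_\gamma\,2^{-|v|}e^{-\sigma(U)/\gamma}. \tag{4.1}$$

**Proof.** Fix $N$, and put $\eta=\eta_N$ and $\theta_N=e^{-5\eta}$. We first prove (4.1) for $\gamma>2/\theta_N$.

Build up the sum defining $Z(T)$ by admitting the sites of index at least $N$ one at a time, in order of increasing index. An earlier site can share a step with the new one only if it contains the first step of the new one. By (F3), such sites have total mass at most $4\eta$. Forbidding them divides the current sum by at most $e^{4\eta}$. A new site of mass $a\le\eta$ therefore multiplies the sum by at least

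$$1+ae^{-4\eta}\ge\exp(\theta_Na).$$

Here we used $\log(1+t)\ge te^{-\eta}$ for $0\le t\le\eta$. The sites of index below $N$ have total mass at most $2N\eta_0$, so

$$Z(T)\ge c\,e^{\theta_N\lambda(T)}.$$

Choose $\theta$ with $2/\gamma<\theta<\theta_N$. Young's inequality gives

$$e^{\theta\sigma(T)}=e^{\theta\lambda(T)}\big(\log(|T|+3)\big)^\theta\le C\big(Z(T)+|T|+1\big).$$

By Lemmas 4.2 and 3.1(c), the sum of $\mathrm{wt}(T)e^{\theta\sigma(T)}$ over $m$-confined arches of $\mathcal A$ from $x$ to $y$ is at most $C^{D+1}m$.

For $h\ge0$, let $Q(h)$ be the weight of all arches in $\mathcal A$ from $x$ to $y$ with score at least $h$. Markov's inequality and Lemma 3.1(b), with $m=\lceil e^{\theta h/2}\rceil$, yield

$$Q(h)\le C^{D+1}\big(m^{-1}+me^{-\theta h}\big)\le C^{D+1}e^{-\theta h/2}.$$

Take the geometric mean of this bound and Lemma 3.1(a), with exponents $2/(\gamma\theta)$ and $1-2/(\gamma\theta)$. If $K$ is large enough, we obtain

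$$Q(h)\le C(\beta^2/4)^De^{-h/\gamma}.$$

Now $W\succ U$ implies $\sigma(W)\ge\sigma(U)$. So $\alpha(U,v)\le\beta^{-|v|}Q(\sigma(U))$, where $x,y$ are the endpoints of $v$. Together with (2.1), this proves (4.1) for $\gamma>2/\theta_N$.

Apply this first with $N=0$. Since $\sigma(U)\ge\log\log(|U|+3)$, it shows that $\eta_N\to0$. Thus $\theta_N\to1$, and every $\gamma>2$ is covered by a suitable $N$. □

### 4.3. A bound on every score

**Theorem 4.4.** *For every $\gamma>2$ and every $T\in\mathcal A$, we have $e^{\sigma(T)}\le C_\gamma n^\gamma$.*

**Proof.** Let $T_0,\dots,T_r$ be the main branch of $T$, and let $B_i$ be the total mass of its sites of index less than $i$. Such a site has its foot in $T_i$. It either lies inside $T_i$, and is counted in $\lambda(T_i)$, or contains one of the two steps adjacent to $T_i$. By (F3), $B_i\le\sigma(T_i)+8\eta_0$. Summing (4.1) over the sites of index $i$ gives

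$$B_{i+1}-B_i\le Ce^{-B_i/\gamma}.$$

These increments are bounded, so $e^{B_{i+1}/\gamma}-e^{B_i/\gamma}\le C$. Since $B_0=0$, $B_r=\lambda(T)$ and $r\le n$, we get $e^{\sigma(T)}\le Cn^\gamma\log(2n+3)$. The logarithm can be dropped because $\gamma>2$ is arbitrary. □

## 5. Sampling circuits in hyperbolic groups

### 5.1. Erasing a circuit

To *reduce* a nontrivial arch $T\in\mathcal A$, reduce its major child, then reduce its other child, and then tighten the resulting walk. This is a sequence of Dehn moves from $T$ to $\mathrm{red}(T)$.

A circuit $w\in\Omega_n$ is a concatenation of *excursions*. Each consists of a step from $o$, an arch of level $1$, and a step back to $o$. Treat the excursions from left to right. For each one, reduce its arch and then tighten the excursion, which makes it disappear. The resulting sequence of circuits, from $w$ to the empty word, is the *erasure* of $w$. It uses at most $n$ Dehn moves.

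**Lemma 5.1.** *Any circuit $z$ occurs in the erasures of at most $Cn^{13/4}\beta^{|z|-2n}$ elements of $\Omega_n$.*

**Proof.** For the empty word this follows from (2.2). Otherwise, let $w^\circ$ be $w$ with the excursions that have already disappeared removed. By (2.2), each $w^\circ$ arises from at most $\beta^{|w^\circ|-2n}$ circuits $w$. It is therefore enough to prove that

$$\sum_{w^\circ}\frac{\mathrm{wt}(w^\circ)}{\mathrm{wt}(z)}\le Cn^{13/4}. \tag{5.1}$$

Let $T$ be the arch of the first excursion of $w^\circ$. The next Dehn move belongs to the tightening of a node $U$ of $T$, or to the tightening of the excursion itself.

*Step 1: the active segment.* Consider the case of a node. There are at most $2n$ choices for the position in $z$ at which the segment being tightened begins. Fix this position. The current contents $u$ of the segment are determined by $U$ and the number of moves made so far in this tightening.

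Suppose that the children of $U$ have spans $D_1$ and $D_2$. By (2.1), the tightening starts from a walk of length at most $\ell=2(D_1+D_2)+8\delta+2$. So it has at most $\ell$ stages, and $\mathrm{wt}(u)\ge\beta^\ell$. There are at most $|S|^{D_1+D_2+2}$ choices for the endpoints of the children. Lemma 3.1(a), with $K$ large, gives

$$\sum_{U,u}\frac{\mathrm{wt}(U)}{\mathrm{wt}(u)}\le C\sum_{D_1,D_2}\ell\beta^{-\ell}\,(|S|/K)^{D_1+D_2}\le C. \tag{5.2}$$

The same estimate, with one child, shows that the case of an excursion contributes $O(1)$ to (5.1).

Now fix $U$ and $u$ as well, and consider the branch $U=T_0,\dots,T_r=T$. Call $i$ a *cut* if $W_i\succ T_i$. The circuit $z$ is obtained from $w^\circ$ by replacing $U$ with $u$, and $W_i$ with $\mathrm{red}(W_i)$ at each cut. Nothing else has changed. Put

$$\Pi(T)=\prod_{i\text{ a cut}}\frac{\mathrm{wt}(W_i)}{\mathrm{wt}(\mathrm{red}(W_i))}.$$

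By (5.2), it remains to show that

$$\sum_T\Pi(T)\le Cn^{9/4}, \tag{5.3}$$

where $T$, with its marked node $U$, ranges over the possibilities consistent with our data.

*Step 2: a random reconstruction.* Suppose that we know $T_i$ and the segment of $z$ that it has become, which we call its *image*. If the image starts immediately after the first step of $z$, then $T_i=T$. Otherwise (F1) locates the foot $f_i$ in $z$. Define the sites of index $i$ *in $z$* as before, using the steps of $z$ and the masses $\alpha(T_i,v)$. Let $a_i$ be their total mass.

The step just beyond the image of $W_i$ is untouched and descends outward; it may be the last step of the excursion. So if $i$ is not a cut, then $W_i$ is the longest arch of $z$ extending outward from $f_i$. If $i$ is a cut, then $\mathrm{red}(W_i)$ is the body of a site of index $i$ in $z$.

Let $\kappa=1.05$, and make the following random choice.

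* With probability $1/(1+\kappa a_i)$, declare that $i$ is not a cut.
* For each site of index $i$ in $z$, with body $v$, and each $W\succ T_i$ with $\mathrm{red}(W)=v$, declare a cut with $W_i=W$ with probability $\dfrac{\kappa\,\mathrm{wt}(W)/\mathrm{wt}(v)}{1+\kappa a_i}$.

These probabilities sum to one. The choice determines $T_{i+1}$ and its image. Start from $T_0=U$ and repeat, abandoning the attempt if the data become inconsistent. A possibility $T$ with $q$ cuts is produced with probability at least

$$\kappa^q\,\Pi(T)\exp\Big(-\kappa\sum_{i<r}a_i\Big). \tag{5.4}$$

*Step 3: comparison with the score.* We claim that for every $N$,

$$\sum_{i<r}a_i\le\sigma(T)+10\eta_N(q+1)+2N\eta_0. \tag{5.5}$$

Fact (F3) holds for sites in $z$, since its proof uses only that $|T_i|\ge2i$ and that the feet on each side are distinct. In particular, the indices below $N$ contribute at most $2N\eta_0$.

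Split $\{0,\dots,r\}$ into $q+1$ intervals, each ending at a cut or at $r$. Let $[i_0,i_1]$ be one of them. For $i_0\le i<i_1$, the node $T_i$ is the major child of $T_{i+1}$. So the main branch of $T_{i_1}$ passes through $T_{i_0}$. Also, the part of $T_{i_1}$ outside $T_{i_0}$ appears unchanged in $z$.

Consider a site in $z$ with index in $[i_0,i_1)$ that lies inside the image of $T_{i_1}$. It is counted, with the same mass, in $\lambda(T_{i_1})$, and it is not counted in $\lambda(T_{i_0})$. These sites therefore have total mass at most

$$\lambda(T_{i_1})-\lambda(T_{i_0})\le\sigma(T_{i_1})-\sigma(T_{i_0}).$$

Every other site with index in $[i_0,i_1)$ contains one of the two steps adjacent to the image of $T_{i_1}$. Those of index at least $N$ contribute at most $8\eta_N$. If $N\le i_1<r$, the index $i_1$ itself contributes at most $2\eta_N$.

By Lemma 4.1, scores are nondecreasing along the whole branch, including across cuts. So the score differences over all the intervals sum to at most $\sigma(T)$. This proves (5.5).

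By Lemma 4.3 we can fix $N$ with $e^{10\kappa\eta_N}\le\kappa$. Then the probability (5.4) is at least $c\,\Pi(T)e^{-\kappa\sigma(T)}$. By Theorem 4.4 with $\gamma=2.1$, this is at least $c\,\Pi(T)n^{-9/4}$. The probabilities of the different outcomes sum to at most one, which gives (5.3). □

### 5.2. Bounding the mixing time

**Theorem 5.2.** *Let $\Gamma$ be a hyperbolic group and $S$ any finite symmetric generating set. For every fixed $L\ge3k$ and all $n\ge L/2$, the chains $\mathcal M_L$ and $\mathcal R_L$ on $\Omega_n$ satisfy*

(a) $\mathrm{Gap}\ge c\,n^{-12}$, *for some* $c=c(\Gamma,S,L)>0$,

(b) $\tau(\varepsilon)=O\big(n^{12}(n+\log\varepsilon^{-1})\big)$.

**Proof.** It suffices to prove (a) for $\mathcal R_L$. Part (b) then follows from Theorem 2.1(a), since $|\Omega_n|\le|S|^{2n}$.

Let $w,w'\in\Omega_n$ have erasures $z_0,\dots,z_p$ and $z'_0,\dots,z'_{p'}$. Fix $s\in S$. To a pair $(i,j)$ with $|z_i|+|z'_j|\le2n$, associate the circuit

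$$z_i\,(ss^{-1})^h\,z'_j\in\Omega_n,\qquad 2h=2n-|z_i|-|z'_j|.$$

We call the middle factor the *padding*.

Start at $(0,p')$, which gives $w$. While $j>0$, decrease $j$ by one if $|z_i|+|z'_{j-1}|\le2n$, and otherwise increase $i$ by one. The latter is possible because the inequality always holds when $i=p$. After at most $2n$ changes we reach $j=0$, which gives $w'$. The index $i$ increases only when the padding is shorter than $k$, so the padding is always shorter than $2k$.

Each change is a Dehn move or its reverse, and we carry it out in three stages. First slide the padding past one letter at a time until it is next to the subword concerned. Then rewrite that subword and the padding together. Finally slide the new padding back. Operations that leave the circuit unchanged are omitted.

Every remaining operation replaces a non-geodesic subword of length at most $3k$ by another of the same length and value. Any window containing that subword is slack. So the operation is a transition of $\mathcal R_L$, of probability at least $1/(2n|S|^L)$. The path from $w$ to $w'$ has $O(n^2)$ transitions.

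Fix a transition from $y$ to $y'\ne y$, and suppose the path from $w$ to $w'$ uses it. Then $y$ is obtained by inserting padding into a word $zz'$, where $z$ occurs in the erasure of $w$ and $z'$ in that of $w'$. The padding lies within $3k$ positions of the first letter at which $y$ and $y'$ differ. So there are $O(1)$ choices for the padding and $O(n)$ choices for the point dividing $z$ from $z'$.

Since $|z|+|z'|>2n-2k$, Lemma 5.1 shows that the number of pairs using this transition is at most

$$Cn\cdot n^{13/2}\beta^{-2n}.$$

Theorems 2.1(b) and 2.2(a) now give

$$\mathrm{Gap}(\mathcal R_L)\ge\frac{c\,|\Omega_n|}{n\cdot n^2\cdot n^{15/2}\beta^{-2n}}\ge c\,n^{-12}.\qquad\square$$

**Corollary 5.3.** *For every fixed Cayley graph of a hyperbolic group, $|\Omega_n|$ can be approximated within a factor $1+\varepsilon$, with probability at least $3/4$, in time polynomial in $n$ and $\varepsilon^{-1}$.*

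**Proof.** The ratio $|\Omega_{j-1}|/|\Omega_j|$ is the probability that a uniform element of $\Omega_j$ ends in $ss^{-1}$. It is at least $cj^{-3/2}$, by (2.2) and Theorem 2.2(a). Estimate these ratios for $j\le n$ using Theorem 5.2 and multiply them, as in [9]. □

## 6. Groups that are not hyperbolic

**Theorem 6.1.** *For a group $\Gamma$ with a finite symmetric generating set $S$, the following are equivalent.*

(a) *The group $\Gamma$ is hyperbolic.*

(b) *For some $L$, the chain $\mathcal R_L$ is irreducible for all large $n$.*

(c) *For some $L$ and $c>0$, we have $\mathrm{Gap}(\mathcal R_L)\ge cn^{-12}$ for all large $n$.*

**Proof.** Theorem 5.2 shows that (a) implies (c), and (c) clearly implies (b). Assume (b), and pass to the bipartite graph of Section 2.2. We may suppose that $\Gamma$ is infinite, so that $|\Omega_n|>1$ for $n\ge1$.

A circuit with no slack window is an isolated state, so there are only finitely many such circuits. Take the rules that delete these circuits, together with rules that shorten each slack word of length $L$. This finite set of rules shortens every nonempty circuit. Thus $\Gamma$ has a Dehn presentation, and is hyperbolic by [3, Theorem III.Γ.2.6]. □

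The unrestricted chain $\mathcal M_L$ can mix rapidly without hyperbolicity, as the result of [11] for $\mathbb Z^d$ shows. However, Theorem 5.2 does not extend to virtually abelian groups or to nilpotent groups.

**Proposition 6.2.** *In each of the following Cayley graphs, for every $L$, the chain $\mathcal M_L$ is reducible for infinitely many $n$:*

(a) *the virtually abelian group $\langle a,t\mid t^2,[a,tat]\rangle$, with $S=\{a^{\pm1},t\}$;*

(b) *the discrete Heisenberg group, with its standard generators $a^{\pm1},b^{\pm1}$.*

**Proof.** Let $m\ge L$. In (a), the graph consists of two copies of $\mathbb Z^2$, one with horizontal edges and one with vertical edges, joined by the edges $t$. Each window of the circuit $a^mta^mta^{-m}ta^{-m}t$ is the unique geodesic between its endpoints. So this circuit is an isolated state.

In (b), a word is trivial exactly when its projection to $\mathbb Z^2$ is closed and has signed area zero. Hence $a^mb^ma^{-m}b^{-2m}a^{-m}b^ma^m$ is a circuit. Each window projects to a straight segment or to a single corner. Any other lattice path with the same length and endpoints encloses nonzero signed area with it. So this circuit is isolated too. □

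## 7. Conclusions

The argument uses no formula for the number of circuits, and the chains do not need to know $\beta$. Hyperbolicity enters only through Dehn moves, the three estimates of Lemma 3.1 and the lower bound on $|\Omega_n|$. The ordering of Section 4 may therefore be useful for other objects that decompose into trees only approximately.

We do not expect the exponent $12$ to be sharp. Determining the true exponent is likely to be delicate, since the related Fredkin dynamics is already subdiffusive [12]. It would be interesting to know whether the true exponent is the same for all non-elementary hyperbolic groups. We have not decided which non-hyperbolic Cayley graphs make $\mathcal M_L$ rapidly mixing. Right-angled Artin groups with their standard generators, which interpolate between the two examples of [11], are a natural next case.
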